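# A Short Proof That Shallow Networks Struggle with High Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao, Zhong and Zhou trace the difficulty that two-layer ReLU networks have with high frequencies to the spectrum of a Gram kernel. In dimension $d$, its eigenvalues are of order $k^{-(d+3)/d}$ and its eigenfunctions behave like Fourier modes. We give a short, self-contained proof of this theorem, valid for every integer power of ReLU. The upper bound follows from Bessel's inequality and holds for any distribution of neurons. The lower bound and the eigenfunction equation follow from one Plancherel identity. We also give short proofs of the same authors' estimates for finite Gram matrices and for training time, several of them in stronger form.

**Keywords:** shallow neural networks; Gram matrix; eigenvalue decay; generalized Fourier modes; gradient flow.

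## 1. Introduction

Two-layer networks can approximate any continuous function on a compact set, but in computations they fit oscillatory functions poorly. Zhang, Zhao, Zhong and Zhou [17] explain this by the strong correlation between neurons. Their analysis answers three questions:

- how fast the eigenvalues of the Gram kernel decay, and which modes they belong to;
- how ill-conditioned the Gram matrix of a finite network is;
- how long gradient flow needs to reduce the error in a given mode.

The answer to the first question is their central result, and the other two answers build on it. It appears below as Theorem 2.1. Our aim is to prove it without a spectral asymptotics theorem or a description of the underlying function space.

### 1.1 Literature review

The proof in [17, Section 2.2] uses Radon inversion, separately in odd and even dimensions, to derive an equation for the eigenfunctions. It then appeals to Weyl's law for the Laplacian. The equation holds inside the domain, and a complete justification of this last step must also deal with the boundary. Higher powers of ReLU are treated formally.

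Two other routes lead to the same decay rate. Bach [1] computes the dual kernel, which for ReLU is a multiple of $|x-y|^3$ plus a polynomial. One can then use the spectral theory of Widom [15] and Birman and Solomyak [2]. Alternatively, one identifies the space of infinitely wide networks with a Sobolev space [1, 5, 7] and quotes the singular values of its embedding in $L^2$. He and Tian [5] obtain this identification by elementary Fourier analysis, through a representation formula, a regularity estimate for back-projection, a polynomial correction and an extension operator.

For finite Gram matrices, sharp estimates are known on uniform one-dimensional grids [6]. They are also known for smoothly localized neurons with quasi-uniform parameters, through dyadic Fourier estimates [8]. Related upper bounds for random features appear in [4].

Our ingredients are classical. Piecewise polynomial approximation is a standard way to bound singular values [3], and Reade [12] bounds eigenvalues through tails of the trace. For networks, such tails are related to the Kolmogorov widths studied in [13, 16]. Lemma 2.2 is a form of the Plancherel formula for the Radon transform; see [5, 11] for its use with ReLU. Testing on disjoint bumps is familiar from the theory of widths.

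### 1.2 Contributions

- We prove the spectral theorem of [17] from the max–min principle, Plancherel's theorem, and the inequalities of Bessel and Jensen. One argument covers all dimensions and all powers of ReLU. It needs no Weyl law, Sobolev embedding, extension operator or boundary regularity.
- A comparison of quadratic forms sharpens the finite-matrix estimates of [17]. The lower bound on the condition number improves from $n^3$ to $n^4$.
- We prove both training-time theorems of [17] by following one scalar quantity along the flow, in place of an infinite system of equations for the modes.

Section 2 treats the Gram kernel and Section 3 the learning dynamics. Section 4 comments on scope. Appendix A describes the eigenfunctions as Fourier modes.

## 2. Spectrum of the Gram kernel and Gram matrix

Let $D$ be a nonempty open subset of the unit ball of $\mathbb R^d$, and let $V=\mathbb S^{d-1}\times[-1,1]$. Fix an integer $r\ge1$ and put
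$$
\sigma(t)=\frac{\max(t,0)^r}{r!},\qquad s=d+2r+1,\qquad c_d=\frac{2(2\pi)^{d-1}}{|\mathbb S^{d-1}|}.
$$
ReLU corresponds to $r=1$ and $s=d+3$. Functions on $D$ are extended by zero, $\|\cdot\|$ is the $L^2$ norm, and the Fourier transform is unitary. Positive constants $c,C$ may depend on $d,r,D$.

For a finite measure $\mu$ on $V$, define the Hilbert–Schmidt operator $T:L^2(D)\to L^2(\mu)$ and its quadratic form by
$$
Tg(v,b)=\int_D g(x)\,\sigma(v\cdot x-b)\,dx,\qquad Q_\mu(g)=\int_V|Tg|^2\,d\mu .
$$
The Gram kernel $\int_D\sigma(v\cdot x-b)\sigma(v'\cdot x-b')\,dx$ is the kernel of $TT^*$. Its nonzero eigenvalues are those of $T^*T$, so in decreasing order they are given by
$$
\lambda_k(\mu)=\max_{\dim X=k}\ \min_{g\in X,\ \|g\|=1}Q_\mu(g). \tag{2.1}
$$
The choice $\mu=\sum_{i=1}^n\delta_{(v_i,b_i)}$ gives the Gram matrix $G$ of $n$ neurons.

The *uniform measure* is $dv\,db$, where $dv$ is the rotation-invariant probability measure. When $d=1$, we also allow $dv$ to be the point mass at $1$. For the uniform measure, write $\lambda_k$ for the eigenvalues and $\phi_k$ for orthonormal eigenfunctions of $TT^*$. The normalized networks $u_k=\lambda_k^{-1/2}T^*\phi_k$ are orthonormal eigenfunctions of $T^*T$.

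**Theorem 2.1.**

1. *For every finite measure $\mu$ and every $k\ge1$, $\lambda_k(\mu)\le C\mu(V)\,k^{-s/d}$.*
2. *For the uniform measure, $\lambda_k\ge c\,k^{-s/d}$. Hence $\lambda_k\asymp k^{-s/d}$.*
3. *In the sense of distributions,*
$$
\lambda_k(-\Delta)^{r+1}u_k=c_d(-\Delta)^{-(d-1)/2}u_k\quad\text{in }D. \tag{2.2}
$$

Negative powers of $-\Delta$ are Fourier multipliers on $\mathbb R^d$. Applying $(-\Delta)^{\lfloor(d-1)/2\rfloor}$ to (2.2) gives, in $D$,
$$
\lambda_k(-\Delta)^{s/2}u_k=c_du_k\quad(d\text{ odd}),\qquad
\lambda_k(-\Delta)^{(s-1)/2}u_k=c_d(-\Delta)^{-1/2}u_k\quad(d\text{ even}).
$$
For $r=1$ these are the two equations of [17, Lemma 2.10]. By (2.1), the order $k^{-s/d}$ is unchanged if the uniform measure is multiplied by a density bounded above and away from zero.

### 2.1 Arbitrary dimension

The upper bound rests on the fact that a neuron is a polynomial on each side of a hyperplane.

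*Proof of Theorem 2.1(1).* Divide $[-1,1]^d$ into $N^d$ equal cubes. The functions on $D$ that are polynomials of degree at most $r$ on each cube form a space $P$ of dimension at most $J=\binom{d+r}{r}N^d$.

The neuron $\sigma(v\cdot x-b)$ is such a polynomial on every cube that misses the hyperplane $v\cdot x=b$. The other cubes lie in the slab $|v\cdot x-b|\le2\sqrt d/N$. Their total volume is at most $C/N$, and on them the neuron is at most $CN^{-r}$. So every neuron has squared distance at most $CN^{-2r-1}$ from $P$.

A maximizing space in (2.1) for $k=2J$ contains $J$ orthonormal functions $g_1,\dots,g_J$ orthogonal to $P$. By Bessel's inequality,
$$
J\lambda_{2J}(\mu)\le\int_V\sum_{j=1}^J|Tg_j(v,b)|^2\,d\mu\le C\mu(V)N^{-2r-1}.
$$
Thus $\lambda_{2J}(\mu)\le C\mu(V)N^{-s}$. Given $k$, take the largest $N\ge1$ with $2J\le k$. The finitely many $k$ for which there is no such $N$ are covered by $\lambda_1(\mu)\le C\mu(V)$. ∎

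The other two parts come from one identity.

**Lemma 2.2.** *Let $u\in L^2(D)$, $\varphi\in C_c^\infty(D)$ and $g=(-\Delta)^{r+1}\varphi$. For the uniform measure,*
$$
\langle Tu,Tg\rangle=c_d\int_{\mathbb R^d}|\xi|^{1-d}\,\widehat u\,\overline{\widehat\varphi}\,d\xi
=c_d\int_{\mathbb R^d}|\xi|^{-s}\,\widehat u\,\overline{\widehat g}\,d\xi. \tag{2.3}
$$

*Proof.* Let $Ru(v,t)$ be the integral of $u$ over the hyperplane $v\cdot x=t$. It is square integrable in $t$ because $D$ is bounded. By Fubini's theorem, its Fourier transform in $t$ is $(2\pi)^{(d-1)/2}\widehat u(\tau v)$. In particular, $Rg=(-\partial_t^2)^{r+1}R\varphi$.

Since $Tu(v,b)=\int Ru(v,t)\sigma(t-b)\,dt$, the function $Tu(v,\cdot)$ is the unique solution of $(-\partial_b)^{r+1}F=Ru$ that vanishes for $b\ge1$. It follows that $Tg=\partial_b^{r+1}R\varphi$.

Now $R\varphi(v,\cdot)\in C_c^\infty(-1,1)$, so integration by parts and Plancherel's theorem give
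$$
\langle Tu,Tg\rangle=\iint Ru\,\overline{R\varphi}\,db\,dv
=(2\pi)^{d-1}\int\!\!\int_{\mathbb R}\widehat u(\tau v)\overline{\widehat\varphi(\tau v)}\,d\tau\,dv .
$$
This is the first equality, written in polar coordinates. The second holds because $\widehat g=|\xi|^{2r+2}\widehat\varphi$. ∎

*Proof of Theorem 2.1(2).* Fix a nonzero function $g_0=(-\Delta)^{r+1}\varphi_0$, with $\varphi_0$ smooth and compactly supported in the open unit ball. The set $D$ contains $k$ disjoint balls of radius $ck^{-1/d}$. Place a rescaled copy of $g_0$ in each, and let $X$ be the span of these copies.

Lemma 2.2 applies to every $g\in X$. As the supports are disjoint, $\|\nabla g\|\le Ck^{1/d}\|g\|$. If $\|g\|=1$, then $|\widehat g|^2d\xi$ is a probability measure, and Jensen's inequality gives
$$
\|Tg\|^2=c_d\int|\xi|^{-s}|\widehat g|^2d\xi
\ \ge\ c_d\Big(\int|\xi|^2|\widehat g|^2d\xi\Big)^{-s/2}
=c_d\|\nabla g\|^{-s}\ge ck^{-s/d}.
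$$
The claim follows from (2.1). ∎

*Proof of Theorem 2.1(3).* Take $u=u_k$ in the first equality of (2.3). The left side becomes $\lambda_k\langle u_k,(-\Delta)^{r+1}\varphi\rangle$, and the resulting identity is (2.2) tested against $\varphi$. ∎

### 2.2 One-dimensional case

Here and in Section 3, take $D=(-1,1)$, $r=1$ and $v=1$. Then $F=Tg$ is the solution of
$$
F''=g,\qquad F(1)=F'(1)=0 .
$$
The eigenfunctions of $TT^*$ are computed in Appendix A.1, but the finite Gram matrix can be analyzed without them. We compare discrete and continuous quadratic forms, as is customary for smoothing splines (see, e.g., [14]).

**Theorem 2.3.** *Let $\mu=\rho\,db$ be a probability measure on $[-1,1]$, with $\rho$ bounded above and away from zero. Let $G$ be the Gram matrix of biases $b_1,\dots,b_n\in[-1,1]$, let $\mu_n$ be their empirical probability measure, and put*
$$
\delta_n=\sup_b\big|(\mu_n-\mu)([-1,b])\big|.
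$$
*Then, with constants depending only on the bounds for $\rho$,*
$$
|\lambda_k(G)-n\lambda_k(\mu)|\le Cn\delta_nk^{-3},\qquad 1\le k\le n. \tag{2.4}
$$
*If $\delta_n$ is at most a sufficiently small constant, the condition number of $G$ is at least $cn^4$.*

*Proof.* Let $g$ be real with $\|g\|=1$, and put $F=Tg$. Integrating $(F^2)'$ and $(F'^2)'$ over $D$ gives $F(-1)^2\le2\|F\|\|F'\|$ and $F'(-1)^2\le2\|F'\|$. Therefore
$$
\|F'\|^2=-F(-1)F'(-1)-\langle F,g\rangle\le2\|F'\|\|F\|^{1/2}+\|F\|,
$$
so $\|F'\|\le3\|F\|^{1/2}$. Integration by parts against $\mu_n-\mu$ now yields
$$
|Q_{\mu_n}(g)-Q_\mu(g)|\le2\delta_n\|F\|\|F'\|\le C\delta_nQ_\mu(g)^{3/4}.
$$
Both functions $t\mapsto\max(t\pm C\delta_nt^{3/4},0)$ are nondecreasing on $[0,\infty)$, so this inequality passes through (2.1):
$$
|\lambda_k(\mu_n)-\lambda_k(\mu)|\le C\delta_n\lambda_k(\mu)^{3/4}\le C\delta_nk^{-3}.
$$
Since $\lambda_k(G)=n\lambda_k(\mu_n)$, this proves (2.4). For small $\delta_n$ it gives $\lambda_1(G)\ge cn$, while Theorem 2.1(1) gives $\lambda_n(G)\le Cn^{-3}$. ∎

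**Remark 2.4.** For quasi-evenly spaced biases, $\rho=1/2$ and $\delta_n=O(1/n)$, so the error in (2.4) is $O(k^{-3})$. For independent samples from $\mu$, the Dvoretzky–Kiefer–Wolfowitz inequality states that $\mathbb P(\delta_n>t)\le2e^{-2nt^2}$ [10]. With probability at least $1-p$, the error is then $O\big(k^{-3}\sqrt{n\log(2/p)}\big)$ for all $k$. These bounds sharpen Theorems 2.1, 2.2 and 2.5 and Corollary 2.6 of [17], and require no smoothness of $\rho$. (The factor $n/2$ used there corresponds to a density of total mass $2$.)

## 3. Learning dynamics

We use the model of [17, Section 3.1]. Fix $\varepsilon>0$. Let $\chi(b)=1$ for $b\ge-1$, and $\chi(b)=\max\{0,\,1-(b+1)^2/\varepsilon^2\}$ for $b<-1$. For a target $f\in L^2(D)$, put
$$
\psi(x,b)=\chi(b)\sigma(x-b),\qquad e(x,t)=\sum_{i=1}^na_i(t)\psi(x,b_i(t))-f(x).
$$
Define
$$
Sg(b)=\int_Dg(x)\psi(x,b)\,dx\quad(b\in\mathbb R),\qquad w(\cdot,t)=Se(\cdot,t).
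$$
This $w$ is the auxiliary function of [17]; on $D$ it equals $Te$. With primes denoting derivatives in $b$, the gradient flow of $\frac12\|e\|^2$ is
$$
\dot a_i=-w(b_i,t),\qquad \dot b_i=-a_i\,w'(b_i,t). \tag{3.1}
$$
We set $\chi'(-1-\varepsilon)=0$ and consider locally absolutely continuous solutions. The chain rule holds for almost every $t$, because $\dot b_i=0$ almost everywhere on the set where $b_i=-1-\varepsilon$.

Let $\theta_m=\phi_m$ be the generalized Fourier modes. Write
$$
\widehat w(m,t)=\int_Dw(b,t)\theta_m(b)\,db,\qquad \omega_m=|\widehat w(m,0)|,
$$
and let $\tau_m\in[0,\infty]$ be the first time at which $|\widehat w(m,t)|\le\omega_m/2$. As in [17], we assume $a_i(t)^2\le M$ for all $i,t$, and constants may depend on $M$, $\varepsilon$ and an upper bound for $\|e(\cdot,0)\|$.

**Theorem 3.1.** *For any initial biases,*
$$
\tau_m\ge\frac cn\max\big\{m^3\omega_m,\ m^6\omega_m^2\big\}.
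$$

**Theorem 3.2.** *Suppose that the initial biases are equispaced on $D$ in increasing order, that $n\ge m^4$, and that*
$$
\sum_{i=1}^{n-1}|a_{i+1}(t)^2-a_i(t)^2|\le M'\quad\text{for all }t.
$$
*In this sum the neurons may keep their initial labels or be sorted by their current biases. Then $\tau_m\ge c\,m^4\omega_m/n$, where $c$ also depends on $M'$.*

These statements contain Theorems 3.1 and 3.2 of [17]. The term $m^6\omega_m^2$ is an addition.

### 3.1 Setup and basic estimates

Along (3.1),
$$
\frac{d}{dt}\,\tfrac12\|e\|^2=-\sum_i(\dot a_i^2+\dot b_i^2), \tag{3.2}
$$
so $\|e(\cdot,t)\|\le C$.

Write $\|F\|_{BV}=\sup|F|+\operatorname{Var}F$, where $\operatorname{Var}$ is the pointwise variation on $\mathbb R$. This norm is submultiplicative. The functions $\psi(x,\cdot)$ and $\partial_b\psi(x,\cdot)$ have $BV$ norms bounded uniformly in $x\in D$. Hence
$$
\|Sg\|_{BV}+\|(Sg)'\|_{BV}\le C\|g\|. \tag{3.3}
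$$
In particular, by (3.1), all speeds $|\dot a_i|$ and $|\dot b_i|$ are at most a constant $K$.

From Lemma A.1 we need only $\lambda_m\asymp m^{-4}$ and $\|\theta_m^{(j)}\|_\infty\le Cm^j$ for $j=0,1,2$.

**Lemma 3.3.** *The function $\Theta=S\theta_m''$ equals $\theta_m$ on $D$ and satisfies $|\Theta|+|\Theta'|\le Cm$ on $\mathbb R$. Moreover,*
$$
\lambda_m^{-1}\widehat w(m,t)=\langle e,\theta_m''\rangle=\sum_{i=1}^na_i\Theta(b_i)-\langle f,\theta_m''\rangle. \tag{3.4}
$$

*Proof.* Differentiating $\lambda_m\theta_m=TT^*\theta_m$ twice gives $\lambda_m\theta_m''=T^*\theta_m$. Thus $\widehat w=\langle Te,\theta_m\rangle=\lambda_m\langle e,\theta_m''\rangle$, which is (3.4). It also follows that $\Theta=T\theta_m''=\theta_m$ on $D$. For $b\ge1$ we have $\Theta=0$. For $b\le-1$ we have $\Theta(b)=\chi(b)\big[\theta_m(-1)+(b+1)\theta_m'(-1)\big]$. The bound follows. ∎

### 3.2 Analysis of a single mode

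*Proof of Theorem 3.1.* By Lemma 3.3,
$$
m^3|\widehat w(m,t)-\widehat w(m,0)|\le C\int_0^t\sum_i\big(|\dot a_i|+|\dot b_i|\big)\le C\min\{nt,\sqrt{nt}\}.
$$
The bound $nt$ comes from the speed limit $K$. The bound $\sqrt{nt}$ comes from (3.2) and the Cauchy–Schwarz inequality. If $\tau_m$ is finite, the left side is at least $m^3\omega_m/2$ at $t=\tau_m$. ∎

The square-root estimate is standard for gradient flows; a related use for the frequency principle appears in [9]. The next proof keeps an idea of [17, Appendix C], which is to replace the sum over neurons by an integral and integrate by parts. The bound (3.3) on the whole line removes the need to treat separately the biases that leave $D$.

*Proof of Theorem 3.2.* By (3.1) and (3.4),
$$
-\lambda_m^{-1}\partial_t\widehat w(m,t)=\sum_i(w\Theta)(b_i)+\sum_ia_i^2\,(w'\Theta')(b_i). \tag{3.5}
$$
By (3.3), both $w\Theta$ and $w'\Theta'$ have variation at most $Cm^2$.

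Divide $[-1,1]$ into equal closed intervals $I_1,\dots,I_n$, so that $b_i(0)\in I_i$. Fix $t$, and let $J_i$ be the closed interval with center $b_i(0)$ and radius $Kt+2/n$. It contains $I_i$ and $b_i(t)$. This remains true after sorting, since the $i$-th smallest bias also moves by at most $Kt$. Each point lies in at most $C(1+nt)$ of the intervals $J_i$. So, for any $F$ of bounded variation,
$$
\sum_i\Big|F(b_i(t))-\frac n2\int_{I_i}F\Big|\le\sum_i\operatorname{Var}_{J_i}F\le C(1+nt)\operatorname{Var}F .
$$
Let $A$ be the step function equal to $a_i(t)^2$ on $I_i$. Applying the last inequality to both sums in (3.5) gives
$$
\lambda_m^{-1}|\partial_t\widehat w(m,t)|\le\frac n2\Big|\int_D\big(w\theta_m+Aw'\theta_m'\big)\,db\Big|+Cm^2(1+nt).
$$
The integral is bounded by a constant. Indeed, $w$ and $\theta_m$ are bounded, and integration by parts gives
$$
\Big|\int_DAw'\theta_m'\,db\Big|\le2\|Aw'\|_{BV}\|\theta_m\|_\infty\le C.
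$$
Therefore $m^4|\partial_t\widehat w(m,t)|\le Cn$ for almost every $t\le m^{-2}$, and
$$
\tau_m\ge\min\{m^{-2},\ cm^4\omega_m/n\}.
$$
Finally, (3.4) gives $m^4\omega_m\le Cm^2$. Since $n\ge m^4$, we have $m^4\omega_m/n\le Cm^{-2}$, and the claim follows after decreasing $c$. ∎

## 4. Further discussions

Two conclusions of [17] turn out to need fewer hypotheses. First, Theorem 2.1(1) gives $\lambda_k(G)\le Cnk^{-s/d}$ for every configuration of $n$ neurons in $V$, so adaptive placement cannot slow this decay. Second, when $\omega_m\ge c'm^{-2}$, which is the case emphasized in [17], Theorem 3.1 already gives a half-reduction time of order at least $m^2/n$. This requires neither equispaced biases, nor a bound on total variation, nor $n\ge m^4$.

The Rashomon set estimate of [17] is an independent result with a short proof, and we have not revisited it. We also do not reproduce the informal discussion of Bessel asymptotics in [17, Section 2.2]. Proposition A.2 below makes precise its conclusion that $u_k$ behaves like an eigenfunction of the Laplacian.

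## A. Generalized Fourier modes

Put $\nu_k=(c_d/\lambda_k)^{1/s}$, so that $\nu_k\asymp k^{1/d}$. We show that $\nu_k$ is the frequency of the $k$-th eigenfunction.

### A.1 One dimension

In the setting of Section 2.2, $\lambda_m=\nu_m^{-4}$, and the $\theta_m$ are the classical modes of a cantilever beam. The following lemma corresponds to [17, Theorem B.4], where the labels of the sine and cosine families are interchanged.

**Lemma A.1.** *The functions $\theta_m$ form an orthonormal basis of $L^2(D)$, and*
$$
\nu_m=\frac{(2m-1)\pi}{4}+(-1)^{m+1}\arctan e^{-2\nu_m}.
$$
*For $j=0,1,2$ we have $\|\theta_m^{(j)}\|_\infty\le Cm^j$. Up to sign, $\theta_m$ is within $Cm^{-1/2}$ in $L^2(D)$ of $\sin\nu_mx$ for odd $m$, and of $\cos\nu_mx$ for even $m$.*

*Proof.* Let $Hg=T[g(-\cdot)]$. This operator is compact and injective, and its kernel $\sigma(-x-b)$ is symmetric. So it has an orthonormal eigenbasis, which also diagonalizes $H^2=HH^*=TT^*$. For $\nu>0$, the equation $H\theta=\pm\nu^{-2}\theta$ is equivalent to
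$$
\theta''(x)=\pm\nu^2\theta(-x),\qquad\theta(1)=\theta'(1)=0 .
$$
Separate the even and odd parts and use $\theta(1)=0$. For the two signs respectively, $\theta$ is a multiple of
$$
\sin\nu x-\sin\nu\,\frac{\cosh\nu x}{\cosh\nu}
\qquad\text{or}\qquad
\cos\nu x-\cos\nu\,\frac{\sinh\nu x}{\sinh\nu}.
$$
The condition $\theta'(1)=0$ becomes $\tan\nu=\pm\coth\nu$. Since $\coth\nu=\tan(\frac\pi4+\arctan e^{-2\nu})$, this says that
$$
\nu\mp\arctan e^{-2\nu}\in\pm\tfrac\pi4+\pi\mathbb Z .
$$
The left side increases strictly from $\mp\pi/4$ to $\infty$. Listing the roots gives the formula for $\nu_m$, with the upper sign for odd $m$.

The hyperbolic terms are $O(e^{-\nu(1-|x|)})$, so their $L^2$ norms are $O(m^{-1/2})$. The trigonometric terms have norm $1+O(1/m)$. Both kinds of term have $j$-th derivative $O(m^j)$. Normalizing proves the remaining claims. ∎

### A.2 Arbitrary dimension

Away from the boundary, the Fourier transform of $u_k$ concentrates near the sphere $|\xi|=\nu_k$, as it does for a solution of $-\Delta u=\nu_k^2u$. This fact is not used elsewhere in the paper.

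**Proposition A.2.** *For every real $\zeta\in C_c^\infty(D)$ and every $L>0$,*
$$
\limsup_{k\to\infty}\int_{||\xi|-\nu_k|>L}|\widehat{\zeta u_k}(\xi)|^2\,d\xi\le C_\zeta L^{-2}.
$$

*Proof.* Write $u=u_k$ and $\nu=\nu_k$, with $k$ large enough that $\nu\ge1$. Put $q(\xi)=|\xi|^\gamma(|\xi|^s-\nu^s)$, where $\gamma=0$ for odd $d$ and $\gamma=1$ for even $d$. Apply $(-\Delta)^{\lfloor d/2\rfloor}$ to (2.2) and test against $\zeta(x)e^{i\xi\cdot x}$. This gives $(q\widehat u)*\widehat\zeta=0$, and hence
$$
(2\pi)^{d/2}q(\xi)\widehat{\zeta u}(\xi)=\int\big(q(\xi)-q(\eta)\big)\widehat\zeta(\xi-\eta)\widehat u(\eta)\,d\eta .
$$
Let $\beta(\xi)=\min\{|\xi|,\ ||\xi|-\nu|\}$. Factoring $q$ and bounding its gradient give
$$
|q(\xi)|\ge c\,\beta(\xi)(\nu+|\xi|)^{s+\gamma-1},\qquad
|q(\xi)-q(\eta)|\le C(\nu+|\xi|)^{s+\gamma-1}(1+|\xi-\eta|)^{s+\gamma}.
$$
Since $\widehat\zeta$ decays rapidly, Young's convolution inequality yields $\|\beta\,\widehat{\zeta u}\|\le C_\zeta$. This bounds the part of the integral where $|\xi|>L$.

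The orthonormal sequence $u_k$ tends weakly to zero, so $\widehat{\zeta u_k}\to0$ pointwise and boundedly. The part where $|\xi|\le L$ therefore tends to zero. ∎
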